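# Identity Lost: A Sharp Depth Threshold for ReLU Convolutional Networks Trained on One Image

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2020) proved that a one-layer linear convolutional network (CNN) can learn the identity map from one image, and observed that ReLU CNNs also do so until they become too deep. We determine this depth for infinitely wide ReLU CNNs trained by gradient descent. Consider $L$ layers of $K\times K$ filters with circular padding, trained on one random binary $n\times n$ image with $C$ channels. On every fixed binary test image $x$, the output is asymptotically $\theta x$, where $\theta=n^2/(n^2+\nu CK^2L^2)$ and $\nu$ lies between two absolute positive constants. This holds uniformly over all depths polynomial in $n$, so the identity is learned if and only if $L=o(n)$. We also give a bound for arbitrary real images, with zero or circular padding, that recovers the one-layer theorem as a special case.

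## 1 Introduction

A large network can fit its training data in many ways, and its architecture influences which fit gradient descent finds. This influence is easiest to isolate when the data say almost nothing. Zhang et al. (2020) therefore trained networks to reproduce a single image. Shallow CNNs approximated the identity map on unrelated inputs. Deeper CNNs lost this ability, and they lost it sooner when the training image was smaller.

Their theory covers one linear layer. If the layer has $m=K^2C^2$ parameters and the training patches span a space of dimension $r$, their Theorem 2 bounds the mean squared error by

$$\mathrm{MSE}\le\tilde O\big(m(m/C-r)/C\big).\tag{1}$$

The error vanishes when the patches have full rank, which requires $n^2\ge m/C$.

How deep can a nonlinear CNN be and still learn the identity from one image? A rank argument gives little information here. The feature space of a wide ReLU network has dimension exponential in the size of its receptive field, and the training image supplies only $n^2$ heavily overlapping patches.

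We answer the question in the infinite-width limit, for binary images and circular padding. The condition $n^2\ge m/C$ becomes $n^2\gg(m/C)L^2$, and this is both necessary and sufficient. We also identify the learned map throughout the transition: it is the identity multiplied by a scalar that decreases from one to zero. The training image is random, but the test image can be any fixed binary pattern, so the result describes generalization far outside the training distribution.

## 2 Related work

Radhakrishnan et al. (2018) proved a lower bound on the depth that a linear convolutional autoencoder needs in order to memorize. Nguyen et al. (2019) and Jiang & Pehlevan (2020) analyzed fully connected autoencoders trained on one example through the neural tangent kernel. Closest to our model, Tachella et al. (2020) used the image-to-image tangent kernel to study denoising of the training image. These works do not give an error bound for a deep nonlinear CNN on new images.

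Hayou et al. (2019) and Xiao et al. (2020) described how tangent kernels degenerate with depth, and Nichani et al. (2020) studied the resulting test risk for linear CNNs. The leading asymptotics in our Lemma 3 are familiar from the first two papers. Learning the identity depends on a term smaller than the leading one by a factor of order $L^2$, which we compute.

Fourier analysis of neural kernels on the Boolean cube appears in Yang & Salman (2019). Misiakiewicz & Mei (2021) used binary images and circular convolution to obtain sharp risk asymptotics for one convolutional layer. Xiao et al. (2022) and Cagnetta et al. (2022) treated deeper kernels. These learning curves concern fixed depth and many independent examples, whereas our depth grows and all patches come from one image.

We borrow three further ideas. Neural kernels have power series with nonnegative coefficients (Daniely et al., 2016). The high-degree part of a kernel acts as a ridge penalty (El Karoui, 2010; Liang & Rakhlin, 2020; Ghorbani et al., 2021). The influence of a pixel spreads through the layers like a random walk (Luo et al., 2016).

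## 3 Results

Images have $N=n^2$ pixels and $C$ channels. Let $K\ge3$ be odd, and let $\mathcal K$ be the centered $K\times K$ window. The network has $M$ hidden channels and computes

$$h^1_u=\frac1{\sqrt{CK^2}}\sum_{a\in\mathcal K}W^1_ax_{u+a},\qquad h^{l+1}_u=\sqrt{\frac2{MK^2}}\sum_{a\in\mathcal K}W^{l+1}_a\,\mathrm{ReLU}(h^l_{u+a}).$$

The output $h^L$ has $C$ channels. All weights start as independent standard Gaussians, and all are trained by gradient descent on $\|h^L(\hat x)-\hat x\|^2$ for one image $\hat x$.

We use the standard limit $M\to\infty$ (Jacot et al., 2018; Lee et al., 2019; Arora et al., 2019; Yang & Littwin, 2021). It is described by two kernels on pairs $(x,u),(x',v)$ of an image and a pixel:

$$\Sigma^1=\Theta^1=\frac1{CK^2}\sum_{a\in\mathcal K}\langle x_{u+a},x'_{v+a}\rangle,$$

$$\Sigma^{l+1}=P\big[\sigma_l\,\kappa(\Sigma^l/\sigma_l)\big],\qquad\Theta^{l+1}=\Sigma^{l+1}+P\big[\kappa'(\Sigma^l/\sigma_l)\,\Theta^l\big].$$

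Here $\kappa(\cos\omega)=(\sin\omega+(\pi-\omega)\cos\omega)/\pi$, and $\sigma_l$ is the geometric mean of the two diagonal values of $\Sigma^l$. The operator $P$ averages over the shifts $(u+a,v+a)$, $a\in\mathcal K$. Terms with $\sigma_l=0$ count as zero, as do terms outside the image under zero padding.

Let $\mathbf\Theta$ be the Gram matrix of $\Theta^L$ on the pairs $(\hat x,v)$. For a test pair $(x,u)$, put $\mathbf q_v=\Theta^L((x,u),(\hat x,v))$ and $g=\mathbf\Theta^+\mathbf q$. Training to convergence gives

$$f(x)_{uk}=f_0(x)_{uk}+\sum_vg_v\big(\hat x_{vk}-f_0(\hat x)_{vk}\big),\tag{2}$$

where each channel of the initial function $f_0$ is a centered Gaussian process with covariance $\Sigma^L$. We take (2) as the definition of the trained network. Write $\bar f$ for its mean over the initialization, and $\mathrm{MSE}(x)=\|f(x)-x\|^2/(NC)$.

### 3.1 Networks of fixed depth

Let $\varphi$ be a feature map of $\Theta^L$, and let $d_u(x)$ be the distance from $\varphi(x,u)$ to the span of the training features $\varphi(\hat x,v)$. The projection argument of Zhang et al. extends as follows (proof in Appendix A).

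**Theorem 1.** *For either padding, every depth $L$, and all real images $\hat x,x$,*

$$\mathbb E_{f_0}\mathrm{MSE}(x)\le\big(1+CK^2(2K^2)^{L-1}\big)\,\frac1N\sum_ud_u(x)^2.$$

*If $L$ is fixed and $\hat x$ has independent standard Gaussian entries, this bound tends to zero in probability as $n\to\infty$, uniformly over test images with entries in a fixed interval $[-B,B]$.*

For $L=1$, the feature vector is the patch divided by $\sqrt{CK^2}$. The bound is then at most $2B^2m/C$, and it is zero when $r=m/C$. This recovers (1) in expectation, with $m/C-r$ replaced by $\min(1,m/C-r)$.

Theorem 1 shows that any fixed depth works on a large enough image. Its constant is exponential in $L$, so it cannot locate the depth at which learning fails.

### 3.2 Networks of growing depth

Our main result locates that depth and describes the whole transition (proof in Appendix B). An image is *binary* if its entries are $\pm1$, and $\tilde O$ hides powers of $\log n$.

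**Theorem 2.** *Use circular padding, and let $\hat x$ be a uniformly random binary image. Fix $K$, $C$ and $A\ge1$. There is a number $\nu=\nu(K,C)$, lying between two absolute positive constants, with the following property. Put*

$$\theta=\frac{n^2}{n^2+\nu CK^2L^2}.$$

*As $n\to\infty$, uniformly over depths $1\le L\le n^A$, deterministic binary test images $x$, pixels $u$ and channels $k$,*

$$\mathbb E\big(f(x)_{uk}-\theta x_{uk}\big)^2\to0.\tag{3}$$

*Hence $\mathbb E\,\mathrm{MSE}(x)=(1-\theta)^2+o(1)$, which tends to zero if and only if $L=o(n)$. With the same uniformity,*

$$\mathbb E\big(\bar f(x)_{uk}-x_{uk}\big)^2=\tilde O(L^2/n^2),\tag{4}$$

$$\mathbb E\big(f(x)_{uk}-\bar f(x)_{uk}\big)^2=O\Big(\frac1{L^2+\log n}\Big)+\tilde O(n^{-2}).\tag{5}$$

The two factors of $L$ in $\theta$ have different origins. First, about $3L/4$ of the kernel's total weight $L$ lies on features of high degree. These features fit each training pixel separately and act as a ridge penalty. Second, the feature that copies the central pixel has weight of order $1/(CK^2L)$, because its influence diffuses over about $K^2L$ pixels. The $n^2$ training pixels overcome the penalty when $n^2/(CK^2L)\gg L$.

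For $L\gg n$, the network still fits $\hat x$, but its output on a fixed test image tends to zero. Thus the identity can be lost without any boundary effect and without the constant function taking its place.

### 3.3 Dependence on other factors

**Size of training image.** Doubling the side of the image doubles the critical depth. This agrees in direction with the finite-width experiments of Zhang et al.

**Size of convolution filters.** The critical depth is of order $n/(K\sqrt C)$. At that depth, the number $C((K-1)L+1)^2$ of entries in a receptive field is comparable to the number of training pixels.

**Number of channels.** The number of pixels required grows linearly with the number $C$ of image channels. This and the preceding scaling use the absolute bounds on $\nu$.

**Initialization.** In (1), the initial weights contribute to the leading error term. By (5), their contribution here vanishes at every depth, so the failure of deep networks is due to bias.

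## 4 Conclusions

We extended the one-layer guarantee for learning the identity to wide ReLU CNNs of any depth. For a random binary training image, we found the limiting predictor and a sharp threshold at depth proportional to the side of the image.

The sharp result assumes circular padding and binary pixels, and we do not bound the width needed to approach (2). Finding the threshold for zero padding, for natural images, and for networks that learn their features remains future work.

## A Proof of Theorem 1

Fix $x,u,k$. For a function $F$ of an image and a pixel, define

$$\mathcal EF=F(x,u)-\sum_vg_vF(\hat x,v).$$

Then $\mathcal E\varphi$ is the component of $\varphi(x,u)$ orthogonal to all training features, and $\|\mathcal E\varphi\|=d_u(x)$. Put $y(x,u)=x_{uk}$. By (2), the error is $\mathcal Ef_0-\mathcal Ey$.

The Taylor coefficients of $\kappa$ and $\kappa'$ at zero are nonnegative, and $\kappa'(0)=1/2$. Apply the Schur product theorem and keep only the shift $a=0$. In the positive semidefinite order,

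$$\Theta^L\succeq\Sigma^L\succeq(2K^2)^{1-L}\Sigma^1\succeq(2K^2)^{1-L}(CK^2)^{-1}\,y\otimes y.$$

Applying $\mathcal E$ in both arguments gives $\mathbb E(\mathcal Ef_0)^2\le d_u(x)^2$ and $(\mathcal Ey)^2\le CK^2(2K^2)^{L-1}d_u(x)^2$. Since $f_0$ is centered, the bound follows.

Now fix $L$. At pixels more than $KL$ from the boundary, $\varphi$ is a continuous function of the receptive field that does not depend on $n$. For any $\varepsilon>0$, with probability tending to one, every patch with entries in $[-B,B]$ is within $\varepsilon$ of an interior training patch. Hence $d_u(x)\to0$ uniformly at interior pixels. The other pixels form a vanishing fraction and satisfy $d_u(x)^2\le LB^2$. ∎

## B Proof of Theorem 2

Throughout, $n$ is large in terms of $K,C,A$, and $L\le n^A$. Constants $c>0$ and implied constants may depend on $K,C,A$ unless we call them absolute.

Let $V=(\mathbb Z/n\mathbb Z)^2$. For binary images, $\sigma_l=1$. Given $(x,u)$ and $(x',v)$, put $z_{w,k}=x_{u+w,k}\,x'_{v+w,k}$, and let $\bar z$ be its average over channels. The kernels $\Sigma^l,\Theta^l$ are the values at $w=0$ of the following functions on $V$:

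$$\rho^1=\Theta^1=P\bar z,\qquad\rho^{l+1}=P\kappa(\rho^l),\qquad\Theta^{l+1}=\rho^{l+1}+P[\kappa'(\rho^l)\Theta^l].\tag{6}$$

Here $P$ averages over the window $\mathcal K$. Since $\kappa(1)=\kappa'(1)=1$, the entries of $\rho^l$ and $\Theta^l$ are power series in the entries of $\rho^1$, and hence in $z$, with nonnegative coefficients summing to $1$ and $l$ respectively.

For $S\subseteq V\times[C]$, let $\chi_S(x,u)=\prod_{(w,k)\in S}x_{u+w,k}$. Reducing with $z_i^2=1$ gives

$$\Theta^L=\sum_S\lambda_S\,\chi_S(x,u)\chi_S(x',v),\qquad\Sigma^L=\sum_S\mu_S\,\chi_S(x,u)\chi_S(x',v),$$

where $\lambda_S,\mu_S\ge0$, $\sum\lambda_S=L$ and $\sum\mu_S=1$. We take $\varphi=(\sqrt{\lambda_S}\chi_S)_S$. Fix the output channel $k$ and write $*=\{(0,k)\}$, so that the target is $\chi_*$. We write $\oplus$ for symmetric difference and $S+t$ for a spatial translate.

**Lemma 1.**

(a) *$\lambda_S\ge cL^3\mu_S$ for $S\neq\emptyset$, and $\lambda_*\ge c/L$. If $L\ge2$, then $\lambda_\emptyset\ge cL$.*

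(b) *$\lambda_\emptyset=L/4+O(\sqrt L)$.*

(c) *For $2\le s\le\frac12\log^2n$,*

$$\mathsf W:=\sum_{1\le|S|\le s}\lambda_S=O(s^{128}),\qquad\mathsf I:=\max_i\sum_{S\ni i,\ |S|\le s}\lambda_S=O\big(s^{128}(1/L+1/N)\big).$$

(d) *As $L\to\infty$ with $L\le n^{3/2}$, we have $L\lambda_*\to3/(4\nu CK^2)$, where $\nu=\nu(K,C)$ lies between two absolute positive constants.*

**Lemma 2.** *For every $t\in V\setminus\{0\}$, every set $U$ and every $s\ge1$,*

$$\sum_{|S|>s,\ S\oplus(S+t)=U}\lambda_S\le L\,(2/9)^{s/(12CK^4)}.$$

**Lemma 3.** *Let the entries of $z$ be independent signs with $\Pr(z_i=-1)=p\in[\log^{-2}n,1/2]$. For $p^{-32}\le l\le n^A$ and $w\in V$, with probability $1-O(l^{-21})$,*

$$\arccos\rho^l_w=3\pi/l+O(l^{-3/2}),\qquad\Theta^l_w=l/4+O(\sqrt l).$$

*The implied constants are absolute.*

### Proof of Theorem 2

Fix $x$ and $u$. Choose $s=O(\log n)$ so that the bound in Lemma 2 is at most $\tau=n^{-100A}$. Call $S$ *small* if $|S|\le s$ and *large* otherwise. Lemma 2 implies $\lambda_S\le\tau$ for every large $S$, and Lemma 1(c) gives $\mathsf W=\tilde O(1)$.

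Put $G_U=\sum_v\chi_U(\hat x,v)$. Then $G_\emptyset=N$, and orthogonality of characters gives

$$\mathbb E\,G_UG_{U'}=N\cdot\#\{t:U+t=U'\}.\tag{7}$$

For $U\ne\emptyset$, the count is at most $|U|$.

**A first error bound.** Let $T\in\{\emptyset,*\}$ with $\lambda_T>0$. The vector $\mathcal E\varphi$ has squared norm at most $L$ and is orthogonal to $\sum_v\chi_T(\hat x,v)\varphi(\hat x,v)$. Thus $\sum_S\lambda_SG_{S\oplus T}\,\mathcal E\chi_S=0$, and Cauchy–Schwarz gives

$$(N\lambda_T\,\mathcal E\chi_T)^2\le L\sum_{S\ne T}\lambda_SG_{S\oplus T}^2.$$

By (7), small sets contribute at most $N(s+1)L$ to the expectation of the sum. Large sets contribute at most $NL+N^2\tau$: a shift $t\neq0$ counts only if $S\oplus(S+t)=T\oplus(T+t)$, and Lemma 2 applies. Therefore

$$\mathbb E(\mathcal E\chi_T)^2=\tilde O\big(L^2/(N\lambda_T^2)\big).\tag{8}$$

Note that $x_{uk}-\bar f(x)_{uk}=\mathcal E\chi_*$. For every training image, $(\mathcal E\chi_*)^2\le L/\lambda_*=O(L^2)$.

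**The initialization.** Given $\hat x$, Lemma 1(a) bounds the variance of $f(x)_{uk}$:

$$\sum_S\mu_S(\mathcal E\chi_S)^2\le\mu_\emptyset(\mathcal E\chi_\emptyset)^2+O(L^{-3})\,d_u(x)^2.$$

The first term is zero if $L=1$, and otherwise has expectation $\tilde O(1/N)$ by (8). The second is $O(L^{-2})$. This proves (5) when $CK^2L^2>\log_2n$.

Otherwise, $\hat x$ contains $\lfloor n/(KL)\rfloor^2$ disjoint receptive fields, each equal to that of $(x,u)$ with probability at least $1/n$. Then $d_u(x)=0$ except with probability at most $e^{-\sqrt n}$, and (5) follows again. It remains to prove (4), and (3) with $\bar f$ in place of $f$.

**Case 1: $L\le\log^{200}n$.** Equation (8) gives $\mathbb E(\mathcal E\chi_*)^2=\tilde O(L^4/N)=\tilde O(1/N)$. Since $\theta\to1$, both claims hold.

**Case 2: $L>\log^{200}n$.** By Lemma 1(b,c),

$$\gamma:=\sum_{S\text{ large}}\lambda_S=L-\lambda_\emptyset-\mathsf W=(3/4+o(1))L.$$

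*Reduction to ridge regression.* Let $\Phi$ be the matrix whose rows are the training features restricted to small sets, including $\emptyset$. Let $\phi$ be the same restriction of $\varphi(x,u)$. Write

$$\mathbf\Theta=\Phi\Phi^\top+\gamma I+E,\qquad\mathbf q=\Phi\phi+\mathbf q'.$$

The diagonal of $E$ is zero. For $t\neq0$,

$$E_{v,v+t}=\sum_{S\text{ large}}\lambda_S\,\chi_{S\oplus(S+t)}(\hat x,v).$$

By Lemma 2, the Fourier coefficients of this function of $\hat x$ are at most $\tau$ in absolute value, and their absolute values sum to at most $L$. Its second moment is therefore at most $L\tau$. The same holds for each entry of $\mathbf q'$, because $x$ is deterministic.

Let $\Omega$ be the event that

$$\|E\|_F+\|\mathbf q'\|\le n^{-20A},\qquad|G_U|\le n\log^3n\quad\text{whenever }1\le|U|\le2s.$$

By Markov's inequality, the first condition fails with probability $O(n^{-50A})$. For the second, partition $V$ greedily into at most $|U|^2$ classes, within each of which the translates $U+v$ are disjoint. Each class contributes a sum of independent signs. Hoeffding's inequality bounds the failure probability by $e^{-c\log^4n}$, and there are $e^{O(\log^2n)}$ sets $U$. Thus $\Pr(\Omega^c)=O(n^{-50A})$. Since the squared error is always $O(L^2)$, we may discard $\Omega^c$.

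Put $H=\gamma I+\Phi^\top\Phi$. The vector of training labels is $\Phi e_*/\sqrt{\lambda_*}$ and has norm $n$, while $\|\Phi\phi\|\le Ln$. On $\Omega$, both $\mathbf\Theta$ and $\mathbf\Theta-E$ have inverses of norm at most one. Hence $\bar f(x)_{uk}$ differs by $O(LNn^{-20A})$ from

$$f^{\rm r}:=\phi^\top H^{-1}\Phi^\top\Phi e_*/\sqrt{\lambda_*}=x_{uk}-\gamma\,\phi^\top H^{-1}e_*/\sqrt{\lambda_*}.$$

From here on, all feature indices are small sets. Write $H=D+X$, where $D=\mathrm{diag}(\gamma+N\lambda_S)$ and $X$ has zero diagonal and off-diagonal entries $\sqrt{\lambda_S\lambda_T}\,G_{S\oplus T}$. The identity $H^{-1}=D^{-1}-H^{-1}XD^{-1}$ gives

$$f^{\rm r}=\theta'x_{uk}+(1-\theta')R,\tag{9}$$

where

$$\theta'=\frac{N\lambda_*}{\gamma+N\lambda_*},\qquad R=\phi^\top H^{-1}\xi,\qquad\xi=\frac{Xe_*}{\sqrt{\lambda_*}}.$$

*A bound on the remainder.* Let $\|\psi\|_H=(\psi^\top H^{-1}\psi)^{1/2}$. On $\Omega$, every vector $\psi$ satisfies

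$$\big\|(\sqrt{\lambda_S}\,\psi_S)_S\big\|_H\le\tilde O(1/n)\,|\psi_\emptyset|+\gamma^{-1/2}\Big(\sum_{S\ne\emptyset}\lambda_S\psi_S^2\Big)^{1/2}.\tag{10}$$

Indeed, $H\succeq\gamma I$ handles the nonempty sets. For the empty set, note that $\Phi^\top\mathbf 1=(\sqrt{\lambda_S}G_S)_S$, and that $\|\Phi^\top\mathbf 1\|_H\le n$ because $H\succeq\Phi^\top\Phi$. Subtracting the nonempty coordinates gives $N\|\sqrt{\lambda_\emptyset}e_\emptyset\|_H\le n+\tilde O(n)\sqrt{\mathsf W/\gamma}$, which proves (10).

It follows that, on $\Omega$,

$$\|\phi\|_H=\tilde O(n^{-1}+L^{-1/2}),\qquad\|\xi\|_H=\tilde O(1+nL^{-1/2}),\qquad|R|=\tilde O(n^{-1}+n/L).$$

Lemma 1(a) gives $1-\theta'\le\min\{1,O(L^2/n^2)\}$. So (9) yields $|f^{\rm r}-x_{uk}|=\tilde O(L/n)$. This proves (4), and it proves (3) for $L\le n^{0.9}$.

*The remainder near and beyond the threshold.* The last bound on $R$ does not vanish when $L\asymp n$, so we expand once more. Assume $L\ge n^{0.9}$, and put

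$$Z_T=\sum_{S\ne T}\frac{\lambda_S\,\chi_S(x,u)}{\gamma+N\lambda_S}\,G_{S\oplus T}.$$

Then $XD^{-1}\phi=(\sqrt{\lambda_T}Z_T)_T$. From $H^{-1}=D^{-1}-D^{-1}XH^{-1}$ we obtain

$$|R|\le|Z_*|+\|XD^{-1}\phi\|_H\,\|\xi\|_H.\tag{11}$$

Fix $T\ne\emptyset$. The term $S=\emptyset$ in $Z_T$ has second moment at most $s/N$. By (7), the sum of the other terms has second moment at most

$$\frac N{\gamma^2}\sum_{S,S'\notin\{\emptyset,T\}}\lambda_S\lambda_{S'}\,\#\{t:(S\oplus T)+t=S'\oplus T\}.$$

We split this double sum in two.

- The sets $S'$ that meet $T$ have total weight at most $s\mathsf I$, and each pair allows at most $2s$ shifts. These terms sum to at most $2s^2\mathsf W\mathsf I$.
- If $S'$ is disjoint from $T$, then $T\subseteq(S\oplus T)+t$. Given $S$, this allows at most $2s$ shifts. Each shift determines $S'$, and $\lambda_{S'}\le\mathsf I$. These terms sum to at most $2s\mathsf W\mathsf I$.

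Consequently, uniformly in $T\neq\emptyset$,

$$\mathbb EZ_T^2=\tilde O(N^{-1}+NL^{-3}+L^{-2})=\tilde O(n^{-0.7}).$$

On $\Omega$ we also have $|Z_\emptyset|=\tilde O(n/L)$. By (10),

$$\mathbb E\,1_\Omega\|XD^{-1}\phi\|_H^2=\tilde O(L^{-2}+n^{-0.7}/L)=\tilde O(n^{-1.6}).$$

Since $\|\xi\|_H^2=\tilde O(n^{1.1})$ on $\Omega$, equation (11) gives $\mathbb E\,1_\Omega R^2=\tilde O(n^{-1/2})$.

Finally, we check that $\theta'-\theta\to0$. If $L\le n^{3/2}$, Lemma 1(d) gives $\gamma/\lambda_*=(1+o(1))\nu CK^2L^2$. If $L>n^{3/2}$, then $\theta\to0$ and $\theta'\le N\mathsf I/\gamma\to0$. Now (9) proves (3). ∎

### Proof of Lemma 2

It suffices to prove the bound, without the factor $L$, for a monomial $\prod_j\rho^1_{w_j}$. Its Fourier coefficients are the distribution of the random set $S=\bigoplus_j\{i_j\}$, where the $i_j$ are independent and uniform in $\mathcal B_j=(w_j+\mathcal K)\times[C]$.

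If there are at most $s/(CK^2)$ distinct centers $w_j$, then $|S|\le s$ and the monomial contributes nothing. Otherwise, greedily select at least $s/(12CK^4)$ factors whose sets $\mathcal B_j\cup(\mathcal B_j+t)$ are pairwise disjoint. This is possible because each selection excludes at most $3(2K-1)^2$ centers.

Condition on the unselected $i_j$. The equation $S\oplus(S+t)=U$ then determines each selected pair $\{i_j,i_j+t\}$. This leaves at most two of the $CK^2\ge9$ values for each selected $i_j$. ∎

### Proof of Lemma 3

We first record two facts that are also used for Lemma 1.

Let $p_j$ be the $j$-step distribution of the random walk on $V$ with steps uniform in $\mathcal K$. The standard concentration bound and local limit theorem for lattice walks give

$$\max_wp_j(w)=O\Big(\frac1{1+K^2j}+\frac1N\Big),\qquad p_j(0)\ge\frac c{j+1},\qquad jp_j(w)\to\frac6{\pi(K^2-1)}.\tag{12}$$

The first constant is absolute. The limit holds for fixed $w$ as $j\to\infty$ with $j\le n^{3/2}$, since wrapping around the torus then has probability $O(e^{-cj^{1/3}})$.

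Next, the map $\Psi(\omega)=\arccos\kappa(\cos\omega)$ is increasing and satisfies $0<\Psi(\omega)<\omega$ on $(0,\pi]$. Taylor expansion gives $\Psi(\omega)=\omega-\omega^2/(3\pi)+O(\omega^3)$. Thus $3\pi/\Psi(\omega)-3\pi/\omega$ equals $1+O(\omega)$ and is bounded below by a positive constant. Summing over iterates gives, uniformly in $\omega\in(0,\pi]$,

$$3\pi/\Psi^j(\omega)=3\pi/\omega+j+O(\log(j+2)).\tag{13}$$

Also, $\kappa'(\cos\omega)=1-\omega/\pi$ and $\kappa''(\cos\omega)=1/(\pi\sin\omega)$. Define $r_1=0$ and $r_{j+1}=\kappa(r_j)$. Equation (13) implies, with absolute constants,

$$1-r_l\asymp l^{-2},\qquad\prod_{j=h}^{l-1}\kappa'(r_j)\asymp(h/l)^3\quad(1\le h\le l).\tag{14}$$

Now put $\zeta=(1-\bar z)/2\in[0,1]^V$. The map $t\mapsto1-\kappa(1-t)$ is increasing, concave and zero at zero. Induction in (6) therefore gives

$$1-\rho^j\ge(1-r_j)P^j\zeta.$$

Let $h=\lceil l^{1/8}\rceil$, so that $p^2h\ge l^{1/16}$. Consider the event that $P^h\zeta\ge p/2$ throughout the $l$-layer receptive field of $w$. By Hoeffding's inequality and (12), it fails with probability at most

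$$(Kl)^2\exp\big(-cp^2\min\{K^2h,N\}\big)=O(l^{-21}).$$

The constants here are absolute once $n$ is large.

On this event, all angles $\arccos\rho^h$ that feed into $w$ lie in $[c\sqrt p/h,\pi]$. By monotonicity, the corresponding angles at layer $j\ge h$ lie between the images of these endpoints under $\Psi^{j-h}$. For $\sqrt l\le j\le l$, equation (13) gives

$$3\pi/\arccos\rho^j=j+O(h/\sqrt p+\log j)=j+O(\sqrt j).$$

This proves the first claim. At the same sites, $\kappa'(\rho^j)=1-3/j+O(j^{-3/2})$, so (6) gives

$$\Theta^{j+1}-\tfrac{j+1}4=P\big[\kappa'(\rho^j)(\Theta^j-\tfrac j4)\big]+O(j^{-1/2}).$$

Iterating from $j=\lceil\sqrt l\rceil$, with $|\Theta^j|\le j$ and $0\le\kappa'\le1$, proves the second claim. ∎

### Proof of Lemma 1

**(a)** We work with power series in $z$ before reduction, and write $F\unrhd F'$ if $F-F'$ has nonnegative coefficients. The constant term of $\rho^l$ is $r_l$. That of $\Theta^l$ is

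$$t_l=\sum_{h\le l}r_h\prod_{j=h}^{l-1}\kappa'(r_j).$$

For $l\ge2$ we have $r_l\ge1/\pi$, and (14) gives $t_l\ge cl$. In particular, $\lambda_\emptyset\ge t_L\ge cL$.

For $l\ge2$, put $\eta_l=\min\{\kappa''(r_l),\,r_l/(1-r_l^2)\}\ge cl$. Then $\kappa^{(j+1)}(r_l)\ge\eta_l\kappa^{(j)}(r_l)$ for all $j\ge1$. For $j=1$ this uses $\kappa'\le1$. For $j\ge2$ it follows from Leibniz's rule applied to $\kappa'''(r)=\frac r{1-r^2}\kappa''(r)$, since all the terms are nonnegative. Set $\eta_1=0$. Expanding about $r_l$ gives

$$\kappa'(\rho^l)-\kappa'(r_l)\unrhd\eta_l\big(\kappa(\rho^l)-\kappa(r_l)\big),\qquad\kappa'(\rho^l)(\rho^l-r_l)\unrhd\kappa(\rho^l)-\kappa(r_l).$$

By (6),

$$\Theta^{l+1}-t_{l+1}=\rho^{l+1}-r_{l+1}+P\big[\kappa'(\rho^l)(\Theta^l-t_l)+t_l(\kappa'(\rho^l)-\kappa'(r_l))\big].$$

Induction yields $\Theta^l-t_l\unrhd q_l(\rho^l-r_l)$, where $q_1=1$ and $q_{l+1}=1+q_l+t_l\eta_l$. Thus $q_L\ge cL^3$, and reduction gives $\lambda_S\ge cL^3\mu_S$ for $S\ne\emptyset$.

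Finally, $\mu_*$ is at least the linear Taylor coefficient $C^{-1}p_L(0)\prod_{j<L}\kappa'(r_j)\ge cL^{-4}$. Hence $\lambda_*\ge c/L$.

**(b)** For uniform $z$ we have $\lambda_\emptyset=\mathbb E\,\Theta^L_0$. Apply Lemma 3 with $p=1/2$, and use $|\Theta^L_0|\le L$ on the exceptional event and for bounded $L$.

**(c)** Let $z$ be as in Lemma 3, and fix a coordinate $i=(w_0,k)$. Let $z^\pm$ be $z$ with this coordinate set to $\pm1$, and put $\partial F=(F(z^+)-F(z^-))/2$. Define functions on $V$ by

$$\alpha_l=\mathbb E\,\partial\rho^l,\qquad\beta_l=\mathbb E\,\partial\Theta^l,\qquad\bar\beta_l=\mathbb E|\partial\Theta^l|,\qquad\pi_l=C^{-1}p_l(\cdot-w_0).$$

The Fourier expansion gives

$$\beta_L(0)=\sum_{S\ni i}\lambda_S(1-2p)^{|S|-1}.\tag{15}$$

Since $\kappa$ is increasing and 1-Lipschitz, $0\le\partial\rho^l\le\pi_l$. Keeping only the linear Taylor coefficient and using (14) gives $\alpha_l\ge cl^{-3}\pi_l$ with an absolute $c$.

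Let $l_0=\lceil c_0p^{-32}\rceil$ for a large absolute constant $c_0$, and let $l\ge l_0$. The laws of $z^\pm$ have density at most $1/p\le l$ with respect to that of $z$. At any given site, the conclusion of Lemma 3 therefore holds for both, except with probability $O(l^{-20})$. When it holds, the mean value theorem gives

$$\partial\kappa(\rho^l)=\big(1-\tfrac3l+O(l^{-3/2})\big)\partial\rho^l,\qquad\partial\kappa'(\rho^l)=\big(1+O(l^{-1/2})\big)\frac l{3\pi^2}\,\partial\rho^l.$$

In the first relation, the exceptional event changes the expectation by $O(l^{-20})\pi_l=O(l^{-17})\alpha_l$. Hence $\alpha_{l+1}=(1-3/l+O(l^{-3/2}))P\alpha_l$ pointwise. Iterating gives, with an absolute constant,

$$l^3\alpha_l=e^{O(h^{-1/2})}\,h^3P^{l-h}\alpha_h\qquad(l_0\le h\le l\le L).\tag{16}$$

In particular, $\alpha_l=O(l_0^3/l^3)\,\pi_l$.

For the tangent kernel, the discrete product rule reads

$$\partial\Theta^{l+1}=\partial\rho^{l+1}+P\big[\kappa'(\rho^l(z^+))\,\partial\Theta^l+\Theta^l(z^-)\,\partial\kappa'(\rho^l)\big].$$

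Let $\mathbb 1_l$ be the indicator of the at most $(Kl)^2$ sites whose $l$-layer receptive field contains $w_0$. Both terms in the bracket, and $\partial\Theta^l$ itself, are bounded in absolute value by $l\,\mathbb 1_l$. Taking expectations gives, for $l\ge l_0$,

$$\beta_{l+1}=\big(1-\tfrac3l\big)P\beta_l+O(l^{-3/2})P\bar\beta_l+\big(1+O(l^{-1/2})\big)\frac{l^2}{12\pi^2}P\alpha_l+O(l^{-19})P\mathbb 1_l,\tag{17}$$

$$\bar\beta_{l+1}\le\big(1-\tfrac2l\big)P\bar\beta_l+O(l^2)P\alpha_l+O(l^{-19})P\mathbb 1_l.\tag{18}$$

For $F\ge0$ and $1\le l\le L$, let $[F]_l$ denote either $\|F\|_1$ or $(P^{L-l}F)(0)/(1/L+1/N)$. Both choices satisfy

$$[PF]_{l+1}=[F]_l,\qquad[\pi_l]_l=O(1),\qquad[\mathbb 1_l]_l=O(l^3).$$

For the second choice, the two bounds use (12) and $l(L-l+1)\ge L$. Thus $[\bar\beta_l]_l=O(l_0^4)$ for $l\le l_0$. For $l\ge l_0$, equation (18) gives

$$[\bar\beta_{l+1}]_{l+1}\le(1-2/l)[\bar\beta_l]_l+O(l_0^3/l).$$

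By induction,

$$[\bar\beta_l]_l=O(l_0^4)\qquad(1\le l\le L).\tag{19}$$

Take $p=1/(2s)$. Then $l_0^4=O(s^{128})$, and $(1-2p)^{|S|-1}\ge1/e$ for $1\le|S|\le s$. With the second choice of $[\cdot]_L$, equations (15) and (19) bound $\mathsf I$. Summing (15) over $i$, and using translation invariance with the first choice, bounds $\mathsf W$.

**(d)** Take $p=1/2$ and $w_0=0$. Now $l_0$ is absolute, and $\beta_L(0)=\lambda_*$ by (15).

Let $J_h=Ch^3\|\alpha_h\|_1$, evaluated for $n>Kh$, where it does not depend on $n$. By (16), $J_l=e^{O(h^{-1/2})}J_h$ for $l\ge h\ge l_0$. Moreover, $c\le J_{l_0}\le l_0^3$ with an absolute $c$. So $J_h$ converges to a limit $J$ between two absolute positive constants. Put

$$Q=\frac J{6\pi^3C(K^2-1)}.$$

Apply $P^{L-l}$ to (16). First let $L\to\infty$ with $h$ fixed, using the limit in (12), and then let $h\to\infty$. This gives

$$L\,l^3(P^{L-l}\alpha_l)(0)=36\pi^2Q+o(1)$$

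uniformly for $\sqrt L\le l\le L$.

Set $b_l=L(P^{L-l}\beta_l)(0)$. Since $L\le N$, equation (19) gives $|b_l|\le L(P^{L-l}\bar\beta_l)(0)=O(1)$. Equation (17) now becomes

$$b_{l+1}-Q=(1-3/l)(b_l-Q)+o(1)/l,$$

uniformly for $\sqrt L\le l<L$. Iterating from $\lceil\sqrt L\rceil$ gives $L\lambda_*=b_L\to Q$. The claim follows with

$$\nu=\frac3{4CK^2Q}=\frac{9\pi^3(1-K^{-2})}{2J}.\qquad∎$$
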